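\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage[inline]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\HD}{hD}
\newcommand{\R}{\mathbb R}
\newcommand{\half}{\mathcal H}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\newcommand{\aA}{{\upshape\textbf{(A)}}}
\newcommand{\aB}{{\upshape\textbf{(B)}}}

\title[On exactness of the ridge search]{On exactness of the ridge search for Tukey depth central regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A central region of the Tukey depth is an intersection of halfspaces whose boundaries pass through $d$ data points. Fojt\'ik, Laketa, Mozharovskyi and Nagy proved that all these halfspaces are found by a search through ridges, provided that the search at each level starts from the ridges of the preceding level. We give a two-paragraph proof of their theorem, for every dimension and every level. The proof regards hyperplanes as graphs of affine functions and picks one with the largest intercept. It needs no auxiliary lemma, no distances or angles, and no theory of polytopes. It also yields a slightly stronger statement, from which the representation of the central regions by halfspaces follows.
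\end{abstract}

\maketitle

\section{Introduction: Tukey depth and the search through ridges}

The \emph{Tukey depth} \cite{Tukey1975} ranks the points of $\R^d$ by how deep they lie in a dataset. For a set $X \subset \R^d$ of $n$ points, the depth of $x \in \R^d$ and the \emph{central region} at level $k \geq 1$ are
\[
\HD(x;X) = \min_{u \neq 0} \#\left\{ z \in X \colon \langle z - x, u \rangle \geq 0 \right\}, \qquad
\HD_k(X) = \left\{ x \colon \HD(x;X) \geq k \right\}.
\]
These regions play the role of quantiles for multivariate data. \emph{As in \cite{FLMN}, we suppose that $d \geq 1$, that $n > d+1$, and that $X$ is in general position}, so that no hyperplane contains $d+1$ data points.

Liu, Mosler and Mozharovskyi \cite{LMM} proposed to compute $\HD_k(X)$ by moving between hyperplanes spanned by the data, exchanging one spanning point at a time. Fojt\'ik, Laketa, Mozharovskyi and Nagy \cite{FLMN} call that procedure Algorithm~\aA{}. They showed that it is exact for $d=2$ and for $k \leq 2$, but can fail for $d=k=3$. Their remedy, Algorithm~\aB{}, treats the levels one after another. Its exactness for all $d$ and $k$ is their main result \cite[Theorem~4]{FLMN}, and is the subject of this note. The only proof of it known to us is the original one,\footnote{All numbering and comparisons refer to the arXiv version of \cite{FLMN}.} a descent in Euclidean distance that rests on two geometric lemmas.

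Searches of a similar kind are familiar in computational geometry. Avis and Fukuda \cite{AF} enumerate the vertices of polyhedra and of hyperplane arrangements by pivoting. Matou\v{s}ek \cite{Matousek1995} generates, level by level, the bases of an optimisation problem that violate few constraints. His steps discard a constraint and optimise again, whereas here each step may exchange only one point, and every step but the last must keep the level.

In Section~\ref{sec:B} we state the theorem, deduce the exactness of Algorithm~\aB{}, and compare our argument with the original. Section~\ref{sec:dual} explains the theorem a second time, in the dual space. The main proof is in Section~\ref{sec:proof} in the Appendix, and depends only on the notation that follows.

\subsection{Notations}

We keep the terminology of \cite{FLMN}, and write $\partial$, $\intr$ and $\conv$ for the boundary, the interior and the convex hull. A \emph{ridge} is a set of $d-1$ data points. A closed halfspace $H$ \emph{cuts off} the points of $X \setminus H$. It is \emph{observational} if $\partial H$ contains $d$ data points. The observational halfspaces that cut off exactly $k-1$ points are \emph{relevant at level $k$}, and form the finite set $\half(k)$. This set is empty for $k > n-d+1$.

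Two observational halfspaces are \emph{neighbouring} if some ridge lies in both their boundaries. Two members of $\half(k)$ are \emph{reachable} from each other if they are joined by a chain in $\half(k)$ whose consecutive members are neighbouring. The \emph{orbit} of $H \in \half(k)$ consists of all halfspaces reachable from $H$, including $H$ itself.

\section{Algorithm~\aB{}: Exactness by the largest intercept} \label{sec:B}

Algorithm~\aB{} starts from $\half_1 = \half(1)$, the facet halfspaces of $\conv(X)$. Having found a family $\half_k$ at level $k$, it treats level $k+1$ as follows.
\begin{enumerate}[label=\textbf{(S$_{\arabic*}$)}]
\item Form a queue of all ridges that lie in the boundary of a member of $\half_k$.
\item Find the members of $\half(k+1)$ whose boundary contains a queued ridge, and let $\half_{k+1}$ be the union of their orbits.
\item Return $\bigcap \half_{k+1}$ as the central region at level $k+1$.
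\end{enumerate}

\subsection{Algorithm~\aB{} is exact}

What has to be shown is that no orbit escapes this search. The next statement is \cite[Theorem~4]{FLMN}, with the assertion about the point $p$ added. It is proved in Section~\ref{sec:proof}.

\begin{theorem} \label{thm:main}
Let $k \geq 1$, $H \in \half(k+1)$ and $p \in \intr(H)$. Then some $H' \in \half(k+1)$ reachable from $H$ is neighbouring to a halfspace $\widetilde{H} \in \half(k)$ with $p \in \intr(\widetilde{H})$.
\end{theorem}

The passage from halfspaces to regions relies on a known identity, which \cite{FLMN} takes from \cite[Proposition~6]{RR}. It plays no part in the proof of Theorem~\ref{thm:main}. In fact it follows from the added assertion, as we show for completeness in Section~\ref{sec:regions}.

\begin{lemma} \label{lm:regions}
For $1 \leq k \leq n-d+1$ we have $\HD_k(X) = \bigcap \half(k)$. For $k \geq n-d+1$ the region $\HD_k(X)$ is empty.
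\end{lemma}

The remaining claim of \cite[Theorem~4]{FLMN} is now immediate.

\begin{theorem} \label{thm:exact}
Algorithm~\aB{} finds $\half_k = \half(k)$ for every $k \geq 1$. In particular, it returns $\HD_k(X)$ for $1 \leq k \leq n-d+1$, and thus every non-empty central region.
\end{theorem}

\begin{proof}
Suppose that $\half_k = \half(k)$, and let $H \in \half(k+1)$. The ridge shared by $H'$ and $\widetilde{H}$ in Theorem~\ref{thm:main} is queued, so $\half_{k+1}$ contains the orbit of $H'$, and with it $H$. Induction and Lemma~\ref{lm:regions} complete the proof.
\end{proof}

\subsection{Comparison with the original proof}

The argument in \cite[Section~A.4]{FLMN} selects the cut-off point nearest to $\partial H$, and chooses a ridge according to its orthogonal projection onto $\partial H$ (Lemma~6 there). It then introduces a halfspace orthogonal to $H$, projects the data onto a two-dimensional plane, minimises an angle over two opposite quadrants, and compares distances in that plane (Lemma~7). Finally it repeats this construction, selecting the nearest point anew each time, and shows that the repetition stops.

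From that proof we keep the idea of turning a hyperplane about a ridge, towards a cut-off point, and asking on which side the first data point it meets lies. The simplification comes from measuring progress along \emph{one fixed line} through an \emph{arbitrary} cut-off point. With that line as the vertical axis, a hyperplane is the graph of an affine function $g$, and turning it about a ridge means passing to $g + t\lambda$, where $\lambda$ is a barycentric coordinate. The gain in the intercept is $t\lambda(0)$. So the choice of the ridge and the proof of progress are the same observation: barycentric coordinates sum to one, and hence one of them is positive at $0$. The nearest point, the orthogonal halfspace, the planar projection, the quadrants and the comparison of distances all become unnecessary. One maximisation over the orbit replaces the iteration, and the freedom to choose the line gives the assertion about $p$.

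The tools themselves are classical. Turning about a ridge is the gift-wrapping step of Chand and Kapur \cite{CK}. In the form $g + t\lambda$ it is the edge move of the simplex method for quantile regression \cite[Chapter~6]{Koenker2005}, a subject linked to the Tukey depth by Hallin, Paindaveine and \v{S}iman \cite{HPS}. Following pivots by their height on a fixed line is the picture of linear programming used by G\"artner et al.\ \cite{GSTVW}.

\section{Dual graph: The theorem inside a single cell} \label{sec:dual}

The dual graph of \cite[Section~5]{FLMN} joins two hyperplanes spanned by the data when they share a ridge. There the original statement, that is Theorem~\ref{thm:main} without the point $p$, has a second explanation, in which no hyperplane is turned and nothing is maximised. It uses the textbook fact that any two vertices of a convex polytope are joined by a path of edges \cite[Section~3.5]{Ziegler1995}. Nothing in the Appendix depends on this section.

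Let $H \in \half(k+1)$ and $A = X \setminus H$. Consider the set $K$ of affine functions $f \colon \R^d \to \R$ with
\[
f \leq 0 \mbox{ on } A, \qquad f \geq 0 \mbox{ on } X \setminus A, \qquad \sum_{x \in X \setminus A} f(x) - \sum_{x \in A} f(x) = 1.
\]
These functions satisfy $|f| \leq 1$ on $X$, so $K$ is a polytope in a $d$-dimensional affine space, with one inequality for each data point. At least $d$ inequalities are tight at a vertex, and at least $d-1$ along an edge. By general position a vertex $f$ thus has exactly $d$ zeros in $X$. The halfspace $\{f \geq 0\}$ is observational, and cuts off those points of $A$ that are not zeros. Adjacent vertices give neighbouring halfspaces.

The function $f_0 \in K$ with $H = \{f_0 \geq 0\}$ is determined by its $d$ zeros in $X$, so it is a vertex. After rescaling, $f_0 + \min_A |f_0|$ belongs to $K$ and vanishes at some $a \in A$. The face $\{f \in K \colon f(a) = 0\}$ is therefore non-empty. Follow a path of edges from $f_0$ to a vertex of this face, and stop at the first vertex with a zero in $A$. All earlier vertices give members of the orbit of $H$. The last one shares $d-1$ zeros outside $A$ with its predecessor. It thus has exactly one zero in $A$, and gives the required $\widetilde{H} \in \half(k)$.

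For $A = \emptyset$ the vertices of $K$ correspond to all of $\half(1)$. The same fact about polytopes then says that $\half(1)$ is a single orbit \cite[Lemma~1]{FLMN}, so the starting family of Algorithm~\aB{} can also be found by a search through ridges.

\appendix

\section{Proofs of the results}

\subsection{Proof of Theorem~\ref{thm:main}} \label{sec:proof}

Fix any data point $a \notin H$, and choose affine coordinates $(y,s) \in \R^{d-1} \times \R$ in which $p = (0,0)$ and $a = (0,1)$. The closed halfspaces that cut off $a$ and have $p$ in their interior, such as $H$, are exactly those of the form
\begin{equation} \label{eq:form}
H_g = \left\{ (y,s) \colon s \leq g(y) \right\} \quad \mbox{with $g$ affine and } 0 < g(0) < 1.
\end{equation}
Among the finitely many halfspaces of this form in the orbit of $H$, let $H' = H_g$ have the largest intercept $g(0)$. Let $b_i = (y_i, g(y_i))$, $i = 1, \dots, d$, be the data points on $\partial H'$. The $y_i$ form an affine basis of $\R^{d-1}$. Their barycentric coordinates, the affine functions $\lambda_i$ with $\lambda_i(y_j) = \delta_{ij}$, sum to one. We may thus assume that $\lambda_1(0) > 0$.\footnote{For $d=1$ this reads $\R^{0} = \{0\}$ and $\lambda_1 = 1$, and the ridge below is empty.}

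For $t > 0$ the graph of $g + t\lambda_1$ contains the ridge $\{b_2, \dots, b_d\}$ and passes above $b_1$ and $p$. Increase $t$ from zero until the graph first meets a further data point $z$. This happens at the latest when the intercept $g(0) + t\lambda_1(0)$ reaches $1$, since the graph then contains $a$. Let $\widetilde{H}$ be the closed halfspace below the resulting graph. It is observational and neighbouring to $H'$, and $p \in \intr(\widetilde{H})$. No data point has crossed the moving graph, and by general position only $z$ has arrived on it, so
\[
X \setminus \widetilde{H} = (X \setminus H') \setminus \{z\}.
\]
If $z \in H'$, then $\widetilde{H}$ cuts off the same $k$ points as $H'$, including $a$. It is then a halfspace of the form~\eqref{eq:form} in the orbit of $H$ with intercept larger than $g(0)$, a contradiction. Hence $z \notin H'$, and $\widetilde{H} \in \half(k)$. \qed

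\subsection{Proof of Lemma~\ref{lm:regions}} \label{sec:regions}

If $x \notin G$ for some $G \in \half(k)$, then the closed halfspace that is disjoint from $G$ and has $x$ on its boundary contains at most $k-1$ data points. Thus $\HD_k(X) \subseteq \bigcap \half(k)$.

Next we show that
\begin{equation} \label{eq:nested}
\bigcap \half(j+1) \subseteq \bigcap \half(j) \quad \mbox{for } 1 \leq j \leq n-d.
\end{equation}
Write $G^* = \R^d \setminus \intr(G)$, so that $G \in \half(j)$ if and only if $G^* \in \half(n-d+2-j)$. Let $x \notin G \in \half(j)$. Theorem~\ref{thm:main} with $H = G^*$ and $p = x$ gives $\widetilde{H} \in \half(n-d+1-j)$ with $x \in \intr(\widetilde{H})$. Then $x \notin \widetilde{H}^* \in \half(j+1)$, which proves~\eqref{eq:nested}.

Now let $k \leq n-d$ and $\HD(x;X) < k$. Some open halfspace with $x$ on its boundary contains a set $Y$ of at least $n-k+1 \geq d+1$ data points. The full-dimensional polytope $\conv(Y)$ misses $x$, and so does one of its facet halfspaces. That halfspace belongs to $\half(j)$ for some $j \leq k$, and \eqref{eq:nested} gives $x \notin \bigcap \half(k)$.

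Finally, the facet hyperplanes of a simplex spanned by $d+1$ data points have no common point. Every $x \in \R^d$ therefore lies outside some observational halfspace, whose level is at most $n-d+1$. By~\eqref{eq:nested} the set $\bigcap \half(n-d+1)$ is empty, and hence so is $\HD_k(X)$ for all $k \geq n-d+1$. \qed

\end{document}
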